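# Bandit problems with side observations: necessary and sufficient conditions for optimal regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite families of reward distributions, Wang, Kulkarni and Poor obtained asymptotically optimal, and sometimes bounded, regret in a two-armed bandit with side observations. They assumed that every side value recurs within a bounded expected time and that a certain game has a saddle point. We remove the second assumption and replace the first by conditions that cannot be weakened. For any number of arms and any side process with finitely many values, we bound the regret from below by a linear program in which the count of each value limits the available samples and its logarithm sets the required evidence. This bound is attainable for every finite family if and only if the process is evenly distributed in logarithmic time. We also characterize the processes that allow bounded regret and those that allow the Graves–Lai constant. The rules we construct do not use the law of the side process.

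*Keywords:* Multi-armed bandit; Side information; Regret; Allocation rule; Graves–Lai bound; Even distribution

## 1. Introduction

In a bandit problem with side observations, a player sees a value $X_t$ at each time $t$, pulls an arm, and receives a reward. The distribution of the reward depends on the arm, on $X_t$, and on an unknown configuration $C$. An arm is inferior at time $t$ if another arm has a larger mean given $X_t$. The player wants to keep the number $T_{\inf}(t)$ of inferior pulls up to time $t$ small.

Side observations help because a pull that is costly at one value may be free, or more informative, at another. To benefit, the player needs the useful values to arrive often enough and at the right times. This paper determines what that requires.

### 1.1. Uniformly good rules

Following Lai and Robbins [10], a rule is *uniformly good* if $\mathsf E_C T_{\inf}(t)=o(t^\alpha)$ for all $C$ and all $\alpha>0$. When the arms share a parameter, the best coefficient of $\log t$ for such rules is the value of a linear program. This is due to Agrawal, Teneketzis and Anantharam [1] for finite parameter sets and to Graves and Lai [5] more generally; see also [2,4].

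The regret can sometimes stay bounded [11]. For finite classes without side observations, Jun and Zhang [8] obtain bounded regret when it is possible, and otherwise the optimal coefficient up to a constant factor.

### 1.2. Bandit problems with side information

Side observations were introduced by Woodroofe [16] and studied for i.i.d. $\{X_t\}$ in [14]. Wang, Kulkarni and Poor [15] allow dependent observations. Their model has two arms with parameters $C=(\theta_1,\theta_2)\in\Theta^2$, means $\mu_\theta(x)$, and Kullback–Leibler numbers $I(\theta,\theta'|x)$. They call $C$ *implicitly revealing* if each arm is the better one at some $x$. If instead arm 2 is better everywhere, put

$$K_C=\min_{\theta\in\Theta_C}\max_x I(\theta_1,\theta|x),\qquad \Theta_C=\{\theta:\ \mu_\theta(x)>\mu_{\theta_2}(x)\text{ for some }x\},\tag{1.1}$$

and symmetrically for arm 1. A process is *uniformly strongly evenly (u.s.e.) distributed in $L^1$* if the expected wait for any value after any stopping time $T$, given $T$, is at most a fixed constant. Their main result is the following.

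**Theorem 1.1** ([15, Theorem 6.2]). *Let $\Theta$ and the set of side values be finite, with $0<I(\theta,\theta'|x)<\infty$ for $\theta\ne\theta'$, and let some but not all configurations be implicitly revealing. Suppose that $\{X_t\}$ is u.s.e. distributed in $L^1$ and that the games (1.1) have saddle points. Then suitable rules for the individual side values can be combined so that $\mathsf E_CT_{\inf}(t)$ is bounded at implicitly revealing $C$, and is at most $(1/K_C+o(1))\log t$ at the others.*

The necessary condition in [15, Theorem 7.1] is only that each value appears with positive probability, which leaves a wide gap.

For i.i.d. side observations, the saddle point has since been superseded by the Graves–Lai program; see [4], and [6,13] for linear models. The closest work we know for unequal arrival rates is by Saber, Ménard and Maillard [12]. They treat Bernoulli rewards with a graph structure and deterministic sequences in which $x$ appears on the order of $t^{\gamma_x}$ times, with $\gamma_x>0$. The exponents become the right-hand sides of their program, and they attain its value when its solution is unique. Kang and Kumar [9] give a sufficient condition for bounded regret under unequal arrival rates. These papers allow infinite parameter sets, which we do not, but each works with a prescribed class of side processes.

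We start from an arbitrary process and prove three things.

1. A lower bound holds for every process (Theorem 3.1).
2. One rule attains the bound if the process is evenly distributed in logarithmic time. Under a logarithmic moment condition, the same rule has bounded regret at revealing configurations (Theorem 4.1).
3. Both conditions are necessary (Theorem 5.1). We also identify exactly the processes for which the conclusion of Theorem 1.1 holds (Theorem 5.2).

### 1.3. Examples

The following two-armed families illustrate the results and will later prove necessity. Rewards are Gaussian with variance one. There are two side values $x$ and $y$, and a parameter is written as its pair of means at $x$ and at $y$. The true configuration is $C=(\theta_1,\theta_2)$. Let $N_x(t)$ count the appearances of $x$ up to time $t$, and let $I=d^2/2$ with $d>0$.

**Example 1.** Let $\Theta$ consist of
$$\theta_1=(d/2,-d/2),\quad\theta_2=(0,0),\quad\theta_3=(-d/2,d/2).$$
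Then $C$ is implicitly revealing. If $N_x(t)\sim\kappa\log t$, the optimal coefficient of $\log t$ is $(1/I-\kappa)^+$. A value of frequency zero can thus remove part or all of the leading term.

**Example 2.** Let $\Theta$ consist of
$$\theta_1=(0,0),\quad\theta_2=(d/4,d/4),\quad\theta_3=(d,d/2).$$
Arm 1 is always inferior, and it is four times as informative at $x$ as at $y$. The optimal coefficient is $1/I$ for i.i.d. observations, and $4/I-3\kappa$ if $N_x(t)\sim\kappa\log t$ with $\kappa\le1/I$.

Now let $x$ appear exactly during the intervals $[t_k,2t_k]$, where $t_k=2^{2^k}$. Then $N_x(t)$ is at least of order $\sqrt t$, yet no uniformly good rule attains $1/I$. Timing matters as well as quantity.

**Example 3.** For $r,\delta>0$ and $\eta=\frac12\min\{1,\sqrt r\}$, let $\Theta$ consist of
$$\theta_1=(0,0),\quad\theta_2=(\eta,\eta),\quad\theta_3=\big(\sqrt{2r(1+\delta)},-\sqrt{2r}\big),\quad\theta_4=\big(-\sqrt2,\sqrt{2(1+\delta)}\big).$$
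For $r=1$ and i.i.d. observations, the optimal coefficient is $2/(2+\delta)$. This exceeds $1/K_C=1/(1+\delta)$, and attaining it requires exploration at both values.

Section 2 sets out the model and the conditions on $\{X_t\}$. Sections 3, 4 and 5 treat the lower bound, the rule and necessity, and Section 6 concludes. The proofs are in the appendices.

## 2. Formulations

### 2.1. Side information

There are $m$ arms, a finite set $\mathbf X$ of side values, and a finite set $\mathbf C$ of configurations. Under $C$, the successive pulls of arm $i$ at value $x$ give i.i.d. rewards with law $F_C(\cdot|x,i)$ and finite mean. These sequences are independent of each other and of $\{X_t\}$. The law of $\{X_t\}$ is arbitrary but does not depend on $C$. A rule knows the family $\{F_C\}$, may randomize, and may use the law of $\{X_t\}$.

Our only regularity condition is that the Kullback–Leibler numbers $I(C,D|x,i)$ from $F_C(\cdot|x,i)$ to $F_D(\cdot|x,i)$ are finite. They may vanish, and $\mathbf C$ need not be a product set. A pair $(x,i)$ *separates* $C$ from $D$ if $I(C,D|x,i)>0$.

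Let $M_C(x)$ be the set of best arms at $x$, and let
$$\mathbf X(C,D)=\{y:\ M_C(y)\cap M_D(y)=\emptyset\}.$$
Let $T_{x,i}(t)$ count the pulls of $i$ at $x$ up to time $t$, so that $N_x(t)=\sum_iT_{x,i}(t)$. Counts at a real time are those at its integer part. The regret is
$$R_C(t)=\sum_{x,i}\Delta_C(x,i)\,T_{x,i}(t).$$
Here $\Delta_C(x,i)$ is either $1\{i\notin M_C(x)\}$, which gives $R_C=T_{\inf}$, or the gap between the best mean at $x$ and the mean of arm $i$. The examples and the necessity proofs use the first choice. Everything else holds for both.

We call $C$ *revealing* if $M_D\equiv M_C$ for every $D$ that is not separated from $C$ by any pair $(x,i)$ with $M_C(x)=\{i\}$. In the setting of Theorem 1.1, an implicitly revealing $C$ is revealing, because the only such $D$ is $C$ itself.

### 2.2. Even distribution properties

Give $[0,\infty]$ the metric $|e^{-u}-e^{-u'}|$, which makes it compact.

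**Definition 2.1** (*Evenly distributed in logarithmic time*). The process is *log-even* if the following holds for every $x$, every $a\in(0,1)$, and both $f=N_x$ and $f=\log^+N_x$. As $t\to\infty$, the distance between
$$\frac{f(t^a)}{a\log t}\qquad\text{and}\qquad\frac{f(t)-f(t^a)}{(1-a)\log t}$$
tends to zero in probability.

Thus, when $f$ is plotted against $\log t$, its early and late slopes must agree. Both may tend to infinity, and neither has to converge.

**Definition 2.2** (*Superlogarithmic in windows*). For every $x$ and $a\in(0,1)$,
$$\frac{N_x(t)-N_x(t^a)}{\log t}\to\infty\quad\text{in probability}.$$

**Definition 2.3** (*Superlogarithmic in $L^1$*). For every $b>0$ we have $\mathsf E\log\tau_b<\infty$, where
$$\tau_b=\sup\{t\in\mathbb N:\ \min_xN_x(t)<b\log t\},\qquad\sup\emptyset=1.$$

A process is log-even if, almost surely, each $x$ has either a positive limit of $\log^+N_x(t)/\log t$ or a finite limit of $N_x(t)/\log t$. This covers finite Markov chains and the sequences of [12]. By the ergodic theorem, it also covers every stationary process.

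With two side values, the three properties compare as follows.

- A deterministic sequence with $N_x(t)\sim\log t\,\log\log t$ has all three.
- A deterministic sequence with $N_x(t)\sim\kappa\log t$ has only the first.
- The bursts in Example 2 have only the third.
- Suppose $x$ is absent until a finite random time $T$ with $\mathsf E\log T=\infty$, after which the process is i.i.d. uniform. Then only the first two hold.

**Remark.** A u.s.e. distributed process has all three properties. Let $B$ bound its expected waits. Apply the bound to the stopping time that equals $t$ on a given event of $\sigma(X_1,\dots,X_t)$ and $t+1$ elsewhere. This shows that the expected wait for $x$ given $X_1,\dots,X_t$ is at most $B$. So each later block of $\lceil2B\rceil$ times contains $x$ with conditional probability at least $1/2$. By comparison with a binomial variable, $\mathsf P(N_x(t)<\varepsilon t)$ decays exponentially for some $\varepsilon>0$, and the three properties follow. This estimate also shows that Definition 2.3 of [15] implies Definition 2.2 of [15], a question left open there.

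## 3. Lower bound

Fix $\iota\in(0,1]$ that is at most every nonzero $I(C,D|x,i)$, and put $A=m/\iota$. A *profile* is a point $p=(\gamma,\kappa)$ of the compact set
$$\mathbf P=\{(\gamma,\kappa)\in[0,1]^{\mathbf X}\times[0,\infty]^{\mathbf X}:\ A\gamma_x\le\kappa_x\text{ for all }x\}.$$
Let $v_C(p)$ be the value of the linear program

$$\begin{aligned}
\text{minimize}\quad&\sum_{x,i}\Delta_C(x,i)\,w_{x,i}\quad\text{over }0\le w_{x,i}\le1/\iota,\\
\text{subject to}\quad&\sum_iw_{x,i}\le\kappa_x\quad(x\in\mathbf X),\\
&\sum_{x,i}w_{x,i}\,I(C,D|x,i)\ge\gamma_y\quad(D\in\mathbf C,\ y\in\mathbf X(C,D)).
\end{aligned}\tag{3.1}$$

The point $w_{x,i}=\gamma_x/\iota$ is feasible, since at each $y\in\mathbf X(C,D)$ some arm separates $C$ from $D$. The bounds $w_{x,i}\le1/\iota$ do not affect the value, because truncating coordinates at $1/\iota$ preserves the other constraints. Let $w(C,p)$ be the optimal solution of least Euclidean norm.

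Put $\ell(n)=\min\{\log^+n,\,n/A\}$, which equals $\log n$ for large $n$. The observed profile $p(t)\in\mathbf P$ is defined by $p(1)=0$ and
$$\gamma_x(t)=\frac{\ell(N_x(t))}{\log t},\qquad\kappa_x(t)=\frac{N_x(t)}{\log t}\qquad(t\ge2).$$
Finally, let $V_C(t)=v_C(p(t))\log t$.

**Theorem 3.1** (Lower bound). *For every side process, every uniformly good rule, every $C$ and every $\varepsilon>0$,*
$$\lim_{t\to\infty}\mathsf P_C\big(R_C(t)\ge V_C(t)-\varepsilon\log t\big)=1.$$
*Consequently $\mathsf E_CR_C(t)\ge\mathsf EV_C(t)-o(\log t)$.*

Mistaking $D$ for $C$ costs about $N_y(t)$ inferior pulls at each $y\in\mathbf X(C,D)$. The rule therefore needs about $\log N_y(t)$ units of evidence against $D$, and it must collect them from the values that have actually appeared. The proof is in Appendix A.

We call a rule *efficient* if $\mathsf E_CR_C(t)=\mathsf EV_C(t)+o(\log t)$ for every $C$.

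Let $p_\infty$ be the profile with $\gamma\equiv1$ and $\kappa\equiv\infty$. Then $c(C)=v_C(p_\infty)$ is the Graves–Lai constant. For u.s.e. distributed processes, $p(t)\to p_\infty$ almost surely. If all best arms are unique, $C$ is revealing exactly when $c(C)=0$.

In the setting of (1.1), free pulls of arm 2 exclude every change in $\theta_2$. Hence
$$1/c(C)=\max_\pi\min_{\theta\in\Theta_C}\sum_x\pi(x)I(\theta_1,\theta|x),$$
where $\pi$ ranges over distributions on $\mathbf X$. This equals $K_C$ when (1.1) has a saddle point.

**Remark.** We read assumption A4 of [15] as requiring a saddle point of (1.1). As printed, its max–min side minimizes only over the $\theta$ that beat $\theta_2$ at the chosen $x$. That equality alone does not give $c(C)=1/K_C$, as Example 3 with $r=1$ shows.

## 4. Scheme achieving the lower bound

Let $L_t(D)$ be the log-likelihood under $D$ of the rewards up to time $t$, with equal laws given the same density. Let $\hat C_t$ maximize $L_{t-1}$, with ties broken by a fixed order. Put
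$$\beta(n)=\log(en)+2\log\log(en),$$
$$\mathbf C_t=\{D:\ L_{t-1}(\hat C_t)-L_{t-1}(D)<\beta(N_{X_t}(t))\}.$$
An arm is *safe* at time $t$ if it belongs to $M_D(X_t)$ for every $D\in\mathbf C_t$. The rule keeps counters $\Pi_{x,i}$ and $U$, initially zero. We write $\Pi_{x,i}(t)$ and $U(t)$ for their values after time $t$.

**Algorithm 1** (*the decision at time $t$, where $x=X_t$*)

1. *Forced pull.* If $\min_iT_{x,i}(t-1)<\sqrt U$, pull an arm attaining the minimum.
2. *Planned pull.* Otherwise, if $\Pi_{x,i}<w_{x,i}(\hat C_t,p(t))\log t$ for some $i$, pull such an arm and add one to $\Pi_{x,i}$.
3. *Greedy pull.* Otherwise, if there is a safe arm, pull one.
4. *Test.* Otherwise, choose a rival $D'\in\mathbf C_t$ with $M_{\hat C_t}(x)\not\subseteq M_{D'}(x)$. Pull an arm that separates $\hat C_t$ from $D'$ at $x$, taking it from $M_{\hat C_t}(x)$ if possible.

After the pull, add one to $U$ if the pull was not forced and the arm was not safe.

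In line 4, a rival exists because no arm is safe. A separating arm exists because the two sets of best arms differ. If no arm of $M_{\hat C_t}(x)$ separates, then these arms have a common mean under $D'$, so all of them are inferior under $D'$. Therefore

$$\text{a test pulls an arm outside }M_{\hat C_t}(x)\text{ only if }x\in\mathbf X(\hat C_t,D').\tag{4.1}$$

**Theorem 4.1** (Asymptotic optimality). *For every finite family, Algorithm 1 has the following properties.*

*(a) For every side process and every $C$, $\mathsf E_CR_C(t)=O(\log t)$, with a constant depending only on the family.*

*(b) If the process is log-even, the rule is efficient.*

*(c) If the process is superlogarithmic in $L^1$, then $\sup_t\mathsf E_CR_C(t)<\infty$ at every revealing $C$.*

By the remark in Section 2.2 and the formula for $c(C)$, this contains Theorem 1.1.

Several ingredients of the rule are known. Likelihood ratio tests go back to [1,5]. Tracking an estimated allocation, with forced sampling tied to an exploration counter, is used in [2]. Substituting the observed exponents into the program is from [12].

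Here the tests use only the value at hand, so the rule never depends on a value that may not return. The plan has its own counters and continues even when enough evidence is already available. Evidence bought by tests during a shortage therefore remains as a surplus, and repeated brief shortages do not add up to a loss of order $\log t$. The proof is in Appendix B.

## 5. Necessity of the even distribution properties

Neither condition in Theorem 4.1 can be weakened, even for rules designed for the given process.

**Theorem 5.1** (Necessity). *Fix the law of $\{X_t\}$.*

*(a) If it is not log-even, there is a two-armed Gaussian family $\Theta^2$ with $|\Theta|\le4$ that has no efficient rule.*

*(b) If it is not superlogarithmic in $L^1$, there is such a family with an implicitly revealing $C$ at which every uniformly good rule has $\mathsf E_CT_{\inf}(t)\to\infty$.*

An efficient rule must approximately solve (3.1) both at time $t^a$ and at time $t$. It cannot take back earlier pulls, and it can add pulls at $x$ only when $x$ appears. Any failure of Definition 2.1 makes these requirements incompatible for one of Examples 1–3. Monotonicity of the counts is also used for lower bounds in [3], in a model with free extra observations.

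One may instead ask only for the coefficient $c(C)$ that is optimal under i.i.d. observations.

**Theorem 5.2** (Exact range of the classical conclusion). *Fix the law of $\{X_t\}$. Every finite family has a rule with*
$$\limsup_{t\to\infty}\frac{\mathsf E_CR_C(t)}{\log t}\le c(C)\quad\text{for all }C\tag{5.1}$$
*if and only if the process is superlogarithmic in windows. Every finite family has a rule that satisfies (5.1) and has bounded regret at all revealing $C$ if and only if the process is superlogarithmic both in windows and in $L^1$. The conditions remain necessary if only the families of Theorem 1.1 are considered.*

Both theorems are proved in Appendix C. Table 1 collects the results.

**Table 1.** Conditions on the side process.

| Guarantee for every finite family | Necessary and sufficient condition |
|---|---|
| Regret $O(\log t)$ | None |
| Regret $\mathsf EV_C(t)+o(\log t)$ | Log-even |
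| Regret at most $(c(C)+o(1))\log t$ | Superlogarithmic in windows |
| Uniformly good, with bounded regret at revealing $C$ | Superlogarithmic in $L^1$ |

## 6. Conclusions

For finite families, optimal regret requires neither bounded waiting times nor positive frequencies of the side values. The leading term is governed by the growth of $N_x$ and $\log N_x$ against $\log t$, and the lower bound is always attainable precisely when this growth is even. Bounded regret is governed by a separate moment condition on the last time at which some value is logarithmically scarce.

The necessity statements concern guarantees for all families, and a particular family may need less. As in Theorem 1.1, the sets of configurations and side values are finite. We have not treated infinite ones.

## Appendix A. Proof of Theorem 3.1

We begin with two lemmas that are used throughout.

**Lemma A.1.** *The maps $p\mapsto v_C(p)$ and $p\mapsto w(C,p)$ are continuous on $\mathbf P$.*

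**Proof.** Hoffman's theorem [7] states that if $\{w:Mw\le b\}$ is nonempty, then the distance of any $w$ from it is at most $c_M\|(Mw-b)^+\|$, where $c_M$ depends only on the matrix $M$.

In (3.1) we may replace $\kappa_x$ by $\min\{\kappa_x,A\}$. The matrix is then fixed, and the right-hand side is finite and continuous in $p$. So the feasible set is continuous in the Hausdorff metric, and $v_C$ is continuous. Adding the constraint $\Delta_C\cdot w\le v_C(p)$ shows in the same way that the optimal set is continuous. The point of least norm in a compact convex set depends continuously on the set. □

Fix a rule and the true configuration $C$. Put
$$\Lambda_t(D)=L_t(C)-L_t(D),\qquad J_t(D)=\sum_{x,i}T_{x,i}(t)\,I(C,D|x,i).$$
Let $S_t(D)$ count the pulls up to time $t$ that separate $C$ from $D$. The following estimates are standard.

**Lemma A.2.** *There is $h>0$, depending only on the family, such that the following hold under $\mathsf P_C$.*

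*(i) $Z=\sup_{t\ge0,D}\,[hS_t(D)-\Lambda_t(D)]$ satisfies $\mathsf P_C(Z\ge z)\le|\mathbf C|e^{-z/2}$.*

*(ii) $\mathsf P_C(\inf_{t,D}\Lambda_t(D)\le-z)\le|\mathbf C|e^{-z}$.*

*(iii) Almost surely, $\sup_t\,[\,|\Lambda_t(D)-J_t(D)|-\varepsilon J_t(D)\,]<\infty$ for all $D$ and $\varepsilon>0$.*

**Proof.** Choose $h$ so that $\int\sqrt{dF_C\,dF_D}\le e^{-h/2}$ for all $C,D$ and all pairs separating them. Then $\exp\{(hS_t(D)-\Lambda_t(D))/2\}$ and $\exp\{-\Lambda_t(D)\}$ are nonnegative supermartingales starting at one. The maximal inequality and a union bound give (i) and (ii). For (iii), apply the strong law to the log-likelihood ratios at each separating pair. The other pairs contribute zero. □

**Proof of Theorem 3.1.** We adapt the change of measure of [10]. Fix $D$, $y\in\mathbf X(C,D)$ and $\alpha>0$. Let $n=N_y(t)$, and let $n'$ count the pulls at $y$ of arms in $M_C(y)$. These $n'$ pulls are inferior under $D$, and the other $n-n'$ are inferior under $C$. By uniform goodness,
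$$\mathsf P_C(n\ge t^\alpha,\ n'<n/2)\le2t^{-\alpha}\,\mathsf E_CT_{\inf}(t)\to0.$$
For the event $\Gamma=\{n\ge t^\alpha,\ n'\ge n/2,\ \Lambda_t(D)\le\log n-\alpha\log t\}$,
$$\mathsf P_C(\Gamma)=\mathsf E_D\big[1_\Gamma e^{\Lambda_t(D)}\big]\le2t^{-\alpha}\,\mathsf E_Dn'\to0.$$
So, with probability tending to one, either $n<t^\alpha$ or $\Lambda_t(D)>\log n-\alpha\log t$.

By Lemma A.2(iii), $\Lambda_t(D)\le(1+\alpha)J_t(D)+\alpha\log t$ with probability tending to one. Since $n\le t$, both alternatives then give $J_t(D)\ge\log^+n-3\alpha\log t$.

Define $u_{x,i}(t)=\min\{T_{x,i}(t)/\log t,\,1/\iota\}$. Truncation preserves the constraints of (3.1), so for every $\alpha>0$,
$$\mathsf P_C\Big(u(t)\text{ is feasible for the profile }\big((\gamma(t)-3\alpha)^+,\kappa(t)\big)\Big)\to1.\tag{A.1}$$
Now $R_C(t)/\log t\ge\Delta_C\cdot u(t)$, and $v_C$ is uniformly continuous on $\mathbf P$. This proves the first assertion. The second follows because $v_C$ is bounded and $R_C\ge0$. □

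## Appendix B. Proof of Theorem 4.1

Fix the true configuration $C$. Let $Q$ be the number of times $t$ with $C\notin\mathbf C_t$. Each time corresponds to a different pair $(X_t,N_{X_t}(t))$, so Lemma A.2(ii) gives
$$\mathsf E_CQ\le|\mathbf X||\mathbf C|\sum_{n\ge1}e^{-\beta(n)}<\infty.$$
Put $H=1+Z+Q$. Its mean is bounded by a constant depending only on the family. The proof consists of four arguments.

**Argument 1.** *There is a constant $b_0$, depending only on the family, such that at most $b_0(\log t+H)$ tests occur up to time $t$, and*
$$T_{\inf}(t)\le Q+U(t)+m|\mathbf X|\big\lceil\sqrt{U(t)}\,\big\rceil\le b_0(\log t+H).\tag{B.1}$$
*In particular, part (a) holds.*

**Proof.** A test at time $s\le t$ separates two members of $\mathbf C_s$. It therefore separates $C$ from one of them, say $D$. Then
$$hS_{s-1}(D)-Z\le\Lambda_{s-1}(D)\le L_{s-1}(\hat C_s)-L_{s-1}(D)<\beta(t),$$
and $S_s(D)=S_{s-1}(D)+1$. So there are at most $|\mathbf C|\,(1+(\beta(t)+Z)/h)$ tests.

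There are at most $m|\mathbf X|(1+\iota^{-1}\log t)$ planned pulls. Only tests and planned pulls can increase $U$. Each pair $(x,i)$ receives at most $\lceil\sqrt{U(t)}\rceil$ forced pulls. Finally, an inferior pull that is not forced either increases $U$ or occurs at a time counted by $Q$. □

The proof also shows that, almost surely, the number of forced pulls up to time $t$ is $O(\sqrt{\log t})$.

**Argument 2.** *Part (c) holds.*

**Proof.** Let $C$ be revealing. Let $\mathbf O=\{(x,i):M_C(x)=\{i\}\}$, and let $\mathbf D$ be the set of configurations not separated from $C$ by any pair in $\mathbf O$. Every $D\in\mathbf D$ has $M_D\equiv M_C$. Put
$$b=\max\{A,\ 1+2b_0+7/h\},\qquad\sigma=\max\{\tau_b,e^H\}.$$
Let $t>\sigma$. Then $N_x(t)\ge b\log t$ for all $x$, and $1\le H\le\log t$. By (B.1), every $(x,i)\in\mathbf O$ has $T_{x,i}(t-1)\ge(b-1-2b_0)\log t$. For $D\notin\mathbf D$ it follows that
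$$\Lambda_{t-1}(D)\ge7\log t-Z\ge6\log t\ge\beta(t).$$
Hence $\mathbf C_t\subseteq\mathbf D$. Every arm of $M_C(X_t)$ is therefore safe, and no test occurs.

Consider (3.1) for $\hat C_t\in\mathbf D$ and the profile $p(t)$. Every $D$ that contributes a constraint lies outside $\mathbf D$, so some pair in $\mathbf O$ separates it from $\hat C_t$. The vector equal to $1/\iota$ on $\mathbf O$ and zero elsewhere is thus feasible, and it has cost zero. So $w(\hat C_t,p(t))$ vanishes on inferior pairs, and planned pulls are safe.

It follows that $U$ does not increase after $\sigma$. By (B.1),
$$\sup_tT_{\inf}(t)\le b_0(\log\tau_b+2H),$$
which has finite mean. □

On a given sample path, call $x$ *recurrent* if it appears infinitely often.

**Argument 3.** *Almost surely on $\{U(t)\to\infty\}$, the estimate $\hat C_t$ is eventually equal to a single configuration, whose reward laws are those of $C$ at every recurrent value.*

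**Proof.** Let $x$ be recurrent. If $\min_iT_{x,i}(t)$ stayed bounded, all late pulls at $x$ would be forced pulls of a least sampled arm, which is impossible. So every arm is pulled infinitely often at $x$.

By Lemma A.2(i), $\Lambda_t(D)\to\infty$ for every $D$ separated from $C$ at a recurrent value. For every other $D$, $\Lambda_t(D)$ is eventually constant. The claim follows because ties are broken by a fixed order. □

**Argument 4.** *If the process is log-even, then $(R_C(t)-V_C(t))^+/\log t\to0$ in probability.*

By (B.1), these variables are dominated by a constant multiple of $H$. Argument 4 and Theorem 3.1 therefore give part (b).

**Proof.** *Step 1: reduction to one path.* Any sequence of integer times tending to infinity has a subsequence $t_k$ with the following property. Almost surely, for all rationals $0<a<a'\le1$, the convergence in Definition 2.1 holds with $(t,a)$ replaced by $(t_k^{a'},a/a')$.

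Fix such a path on which $H<\infty$ and the conclusions of Lemma A.2(iii) and Argument 3 hold. Write $\lambda_k=\log t_k$. It suffices to prove
$$\limsup_k\frac{R_C(t_k)-V_C(t_k)}{\lambda_k}\le0.\tag{B.2}$$
If $U$ is bounded, this follows from (B.1). Otherwise let $D$ be the final value of $\hat C_t$. Pass to a subsequence that realizes the limit superior and along which $p(t_k)\to p^*=(\gamma^*,\kappa^*)$. Put $w^*=w(D,p^*)$.

Say that times $1\le s_k\le t_k$ have *exponent* $a$ if $\log s_k/\lambda_k\to a$. Every such sequence has a subsequence with an exponent. The following two facts hold, also along subsequences.

- **(F1)** If $s_k$ has a positive exponent, then $p(s_k)\to p^*$.
- **(F2)** If $r_k\le s_k$ have exponents $a_0<a$, then $\liminf_k\,(N_x(s_k)-N_x(r_k))/\lambda_k\ge(a-a_0)\kappa_x^*$.

To see this, note that $f(t)/\log t$ is a convex combination of the two slopes in Definition 2.1. So for rational $a$, the ratio $f(t_k^a)/(a\lambda_k)$ has the same limit as $f(t_k)/\lambda_k$. By the choice of $t_k$, the slope of $f$ between $t_k^a$ and $t_k^{a'}$ has this limit too. Since $f$ is nondecreasing and $\ell-\log^+$ is bounded, rational approximation gives (F1) and (F2).

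*Step 2: the plan is carried out.* We claim that if $s_k$ has exponent $a$, then
$$\Pi_{x,i}(s_k)/\lambda_k\to a\,w^*_{x,i}\quad\text{for all }x,i.\tag{B.3}$$

For the upper bound, let $r_k\le s_k$ be the time of the last planned pull of $(x,i)$, or $1$ if there is none. Then
$$\Pi_{x,i}(s_k)\le w_{x,i}(\hat C_{r_k},p(r_k))\log r_k+1.$$
Along any subsequence on which $r_k$ has an exponent $a_0\le a$, the right side is $(a_0w^*_{x,i}+o(1))\lambda_k$. For $a_0>0$ this follows from (F1) and Lemma A.1. For $a_0=0$ it follows from $w\le1/\iota$. Hence $\limsup_k\Pi_{x,i}(s_k)/\lambda_k\le aw^*_{x,i}$.

For the lower bound, let $r_k\le s_k$ instead be the time of the last greedy pull or test at $x$, or $1$ if there is none. By the order of the lines in Algorithm 1,
$$\Pi_{x,i}(r_k)\ge w_{x,i}(\hat C_{r_k},p(r_k))\log r_k\quad\text{for all }i.$$
Every pull at $x$ in $(r_k,s_k]$ is planned or forced, and only $o(\lambda_k)$ are forced. Put $W=\sum_iw^*_{x,i}$, so that $W\le\kappa^*_x$. Along any subsequence on which $r_k$ has an exponent $a_0$, (F2) gives
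$$\liminf_k\frac1{\lambda_k}\sum_i\Pi_{x,i}(s_k)\ge a_0W+(a-a_0)W=aW.$$
Together with the upper bound for each coordinate, this proves (B.3).

*Step 3: inferior tests are negligible.* Fix a recurrent $x$ and a configuration $D'$. Let $n_k$ count the tests up to time $t_k$ that have value $x$, estimate $D$ and rival $D'$, and that pull an arm outside $M_D(x)=M_C(x)$. We claim that $n_k=o(\lambda_k)$.

Suppose instead that $n_k\ge\varepsilon\lambda_k$ along a subsequence. Let $s_k$ be the time of the last of these tests. We may assume that $s_k$ has an exponent $a$, and Argument 1 forces $a>0$.

By (4.1), $x\in\mathbf X(D,D')$, so $\sum_{y,i}w^*_{y,i}I(D,D'|y,i)\ge\gamma_x^*$. Each of the $n_k$ tests separates $D$ from $D'$, and none is counted in $\Pi$. Also, the laws under $C$ and $D$ differ at only finitely many pulls. Hence (B.3) gives
$$J_{s_k-1}(D')\ge a\gamma_x^*\lambda_k+\iota n_k-o(\lambda_k)\ge(a\gamma_x^*+\iota\varepsilon-o(1))\lambda_k.$$
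On the other hand $D'\in\mathbf C_{s_k}$, so by (F1),
$$\Lambda_{s_k-1}(D')<\beta(N_x(s_k))\le(a\gamma_x^*+o(1))\lambda_k.\tag{B.4}$$
These two bounds contradict Lemma A.2(iii), which proves the claim.

*Step 4: the total cost.* Forced pulls and inferior tests cost $o(\lambda_k)$. There are at most $Q$ inferior greedy pulls. Since $\Delta_C=\Delta_D$ at recurrent values, (B.3) shows that planned pulls cost $(v_D(p^*)+o(1))\lambda_k$.

At a value that is not recurrent, $\gamma^*_x=\kappa^*_x=0$. So the programs for $C$ and $D$ at $p^*$ have the same feasible points and the same costs, and $v_D(p^*)=v_C(p^*)$. By Lemma A.1, $V_C(t_k)/\lambda_k\to v_C(p^*)$. This proves (B.2). □

## Appendix C. Proofs of Theorems 5.1 and 5.2

If $|\mathbf X|=1$, all three definitions hold. So in the necessity proofs we may assume $|\mathbf X|\ge2$. We use Examples 1–3 with $C=(\theta_1,\theta_2)$ and a distinguished value $x$. Every other value is given the means listed for $y$.

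**Proof of Theorem 5.1(a).** Choose $x$, $a$ and $f$ for which Definition 2.1 fails. If it fails for any of the counts $N_y$, choose $f$ to be a count. For each $y$, consider the five numbers
$$\frac{\log^+N_y(t^a)}{a\log t},\quad\frac{N_y(t^a)}{a\log t},\quad\frac{\log^+N_y(t)}{\log t},\quad\frac{N_y(t)}{\log t},\quad\frac{N_y(t)-N_y(t^a)}{(1-a)\log t}.$$
They form a random vector $\xi(t)$ in a compact metric space.

There are $\varepsilon>0$ and $t_k\to\infty$ such that the two slopes of $f$ are at distance at least $\varepsilon$ with probability at least $\varepsilon$. We may assume that $\xi(t_k)$ converges in law. By the portmanteau theorem, the support of the limit contains a point $\xi^*=(\gamma,\kappa,\gamma',\kappa',\rho)$ of one of three kinds:

1. $\kappa_x<\rho_x$;
2. $\kappa_x>\rho_x$;
3. $\kappa=\rho$ and $\gamma_x\ne\gamma'_x$.

The point $\xi^*$ is a limit of possible values of $\xi(t_k)$. Hence
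$$\kappa'=a\kappa+(1-a)\rho,\qquad\max_y\gamma_y=\max_y\gamma'_y=1.$$
For the same reason, $\gamma_y>0$ implies $\kappa_y=\infty$, and $\gamma'_y>0$ implies $\kappa'_y=\infty$. The choice of $\xi^*$ does not involve the reward family.

Suppose that some family has an efficient rule. By Theorem 3.1, $(R_C(t)-V_C(t))/\log t\to0$ in probability. Also, for every neighborhood of $\xi^*$, the probability that it contains $\xi(t_k)$ has a positive limit inferior. Along a subsequence we can therefore choose one sample point for each $k$ so that:

- $\xi(t_k)\to\xi^*$;
- $(R_C-V_C)/\log t_k\to0$ at both times $t_k^a$ and $t_k$;
- the event in (A.1) holds at both times, with $\alpha=\alpha_k\to0$.

Let $(u,u')$ be a limit point of $(u(t_k^a),u(t_k))$. By Lemma A.1, $u$ is optimal for the profile $(\gamma,\kappa)$ and $u'$ is optimal for $(\gamma',\kappa')$. Their costs equal the limits of the normalized regrets, so the truncation in $u(t)$ removes nothing from inferior pairs in the limit. Since $0\le T_{y,i}(t)-T_{y,i}(t^a)\le N_y(t)-N_y(t^a)$, we obtain
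$$a\,u_{y,i}\le u'_{y,i}\le a\,u_{y,i}+(1-a)\rho_y\qquad\text{whenever }i\notin M_C(y).\tag{C.1}$$

For each kind of $\xi^*$ we now give a family in which (C.1) is impossible. We drop the bounds $w\le1/\iota$, which leaves $u$ and $u'$ optimal. Write
$$n=w_{x,1},\qquad\bar n=\sum_{y\ne x}w_{y,1}.$$
In each case, at both profiles, arm 2 will be best at some value of infinite capacity. Thus the constraints from configurations whose second coordinate is not $\theta_2$ can be met at no cost. Only the configurations $(\theta_j,\theta_2)$ with $j\ge3$ remain.

*Case 1: $\kappa_x<\rho_x$.* Then $\kappa_x<\kappa'_x$. Since $\kappa_x$ is finite, some $y\ne x$ has $\kappa_y=\kappa'_y=\infty$. Take Example 1 with $\kappa_x<1/I<\kappa'_x$. The remaining constraint is $n+\bar n\ge1/I$, where $n$ is free and $\bar n$ is costly. So $\bar n>0$ at $u$ and $\bar n=0$ at $u'$. This contradicts the first inequality in (C.1).

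*Case 2: $\kappa_x>\rho_x$.* Then $\rho_x<\kappa'_x\le\kappa_x$. Take Example 2 with $\rho_x<1/I<\kappa'_x$. The cost is $n+\bar n$, and the remaining constraint is $n+\bar n/4\ge1/I$. So $u_{x,1}=u'_{x,1}=1/I$. The second inequality in (C.1) then gives $1/I\le\rho_x$, a contradiction.

*Case 3: $\kappa=\rho$ and $\gamma_x\ne\gamma_x'$.* Here $\kappa=\kappa'$. Put $\bar\gamma=\max_{y\ne x}\gamma_y$, and define $\bar\gamma'$ likewise. One of $\gamma_x,\gamma'_x$ is positive, and one of $\bar\gamma,\bar\gamma'$ equals one. So $x$ and some other value have infinite capacity at both profiles.

The pairs $(\gamma_x,\bar\gamma)$ and $(\gamma'_x,\bar\gamma')$ are distinct and both have maximum one. Hence the ratios $\gamma_x/\bar\gamma$ and $\gamma'_x/\bar\gamma'$ are distinct in $[0,\infty]$. Choose $r$ and $\delta$ so that the interval $[r/(1+\delta),\,r(1+\delta)]$ lies strictly between them, and take Example 3. At the first profile, the program minimizes $n+\bar n$ subject to
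$$(1+\delta)n+\bar n\ge\gamma_x/r,\qquad n+(1+\delta)\bar n\ge\bar\gamma,$$
and similarly at the second.

If the ratio exceeds $r(1+\delta)$, every optimum has $n>0=\bar n$. If it is below $r/(1+\delta)$, every optimum has $\bar n>0=n$. So some inferior coordinate is positive in $u$ and zero in $u'$, contradicting (C.1). □

**Proof of Theorem 5.1(b).** For some $x$ and $b$, the time $\tau=\sup\{t\in\mathbb N:N_x(t)<b\log t\}$ has $\mathsf E\log\tau=\infty$. For $j\ge0$ put
$$t_j=2^{2^j},\qquad\Gamma_j=\{N_x(t_j)\le2b\log t_j\}.$$
If $N_x(t)<b\log t$ for some $t\in[t_j,t_{j+1})$, then $\Gamma_j$ occurs. Hence $\log\tau\le2\sup_j1_{\Gamma_j}\log t_j$.

Take Example 1 with $I=1/(12b)$, let $D=(\theta_3,\theta_2)$, and fix a uniformly good rule. Let
$$\Gamma'_j=\Gamma_j\cap\{R_C(t_j)\le b\log t_j\}.$$
On $\Gamma_j'$, arm 1 is pulled at most $3b\log t_j$ times by time $t_j$, so $J_{t_j}(D)\le\frac14\log t_j$. For Gaussian rewards, $\exp\{\Lambda_t(D)-2J_t(D)\}$ is a $\mathsf P_C$-martingale with mean one. The Cauchy–Schwarz inequality therefore gives
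$$\mathsf P_C(\Gamma'_j)^2\le\mathsf E_C\big[1_{\Gamma'_j}e^{-\Lambda_{t_j}(D)}\big]\,\mathsf E_C\big[1_{\Gamma'_j}e^{\Lambda_{t_j}(D)}\big]\le\mathsf P_D(\Gamma'_j)\,t_j^{1/2}.$$

The configurations $C$ and $D$ have opposite best arms at every value, so $R_C(t)+R_D(t)=t$. For large $j$ we thus have $R_D(t_j)\ge t_j/2$ on $\Gamma'_j$, and uniform goodness gives $\mathsf P_D(\Gamma'_j)\le t_j^{-3/4}$. Hence $\mathsf P_C(\Gamma'_j)\le t_j^{-1/8}$ for large $j$. Finally,
$$\tfrac12\log\tau\le\sup_j1_{\Gamma_j}\log t_j\le\frac1b\sup_tR_C(t)+\sum_j1_{\Gamma'_j}\log t_j.$$
The left side has infinite mean and the last sum has finite mean. By monotone convergence, $\mathsf E_CR_C(t)\to\infty$. □

**Proof of Theorem 5.2.** For sufficiency, run Algorithm 1 with $p_\infty$ in place of $p(t)$. Arguments 1–3 are unchanged, so the regret is bounded at revealing $C$ under Definition 2.3.

Under Definition 2.2, repeat Argument 4 with $p^*=p_\infty$ and with $c(C)\log t$ in place of $V_C(t)$. Choose $t_k$ so that the convergence in Definition 2.2 holds almost surely on all windows $(t_k^a,t_k^{a'}]$ with rational exponents. Then every value is recurrent, (F1) is trivial, and (F2) holds with $\kappa_x^*=\infty$. Inequality (B.4) holds with $\gamma_x^*=1$ because $N_x(s_k)\le s_k$. The rest of the argument is unchanged and gives (5.1).

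For necessity of Definition 2.2, fix $x$ and take Example 2 with any $I>0$, so that $c(C)=1/I$. A rule satisfying (5.1) is uniformly good. Put
$$n(t)=\frac{T_{x,1}(t)}{\log t},\qquad\bar n(t)=\sum_{y\ne x}\frac{T_{y,1}(t)}{\log t}.$$
Since $\max_y\gamma_y(t)\to1$, (A.1) gives $n(t)+\bar n(t)/4\ge1/I-\varepsilon$ with probability tending to one, for every $\varepsilon>0$. By (5.1), $\limsup_t\mathsf E_C[n(t)+\bar n(t)]\le1/I$. Together these force $\bar n(t)\to0$ and $n(t)\to1/I$ in probability. Therefore
$$\frac{N_x(t)-N_x(t^a)}{\log t}\ge n(t)-a\,n(t^a)\to\frac{1-a}{I}\quad\text{in probability}.$$
The law of the left side does not depend on $I$, and $I$ can be arbitrarily small. So Definition 2.2 holds. Necessity of Definition 2.3 is Theorem 5.1(b).

For the last assertion, add the parameter $(d,d)$ to Example 1 and the parameter $(-d,d/8)$ to Example 2. Each family then has configurations that are implicitly revealing and others that are not. Distinct parameters have distinct means at every value. Every set $\Theta_C$ in (1.1) has at most one element, so the saddle point condition holds. Both families thus satisfy the hypotheses of Theorem 1.1. The two necessity arguments use only $C$, $(\theta_3,\theta_2)$ and, in Example 2, the unchanged value $c(C)=1/I$. They therefore apply to the enlarged families. □
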